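# Computational Lower Bounds for Clustering with Split and Merge Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the computational cost of clustering with a teacher who can only ask that a group be split or that two groups be merged. Balcan and Blum asked whether conjunctions can be clustered in polynomial time with a number of requests polynomial in both the dimension and the number of clusters. We show that they cannot, assuming subexponential hardness of Ring-LWE. For hyperplanes and halfspaces, the same conclusion follows from the standard polynomial hardness of LWE. In all three cases an efficient algorithm needs $\Omega(m/\log m)$ requests on $m$ points, even if its groups may overlap, while $m-1$ requests are trivially enough. For two clusters separated by a hyperplane, the answer depends on overlap. With disjoint groups, $2^{d^{\Omega(1)}}$ requests are needed in dimension $d$ under subexponential LWE. With overlapping groups, we give an efficient two-cluster algorithm for every class that has an efficient mistake-bounded learner.

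## 1 Introduction

In *clustering with split and merge requests*, introduced by Balcan and Blum [4], an algorithm must recover a partition of a data set that is known only to a teacher. The algorithm proposes a grouping. The teacher either points to a group that mixes different clusters, or points to two groups that lie within the same cluster. The teacher never says how a group should be split, and may choose the least helpful correct request. The only structure available is that each of the $k$ clusters is described by a concept from a known class $\mathcal C$. Given $m$ points in dimension $d$, the goal is to finish after $\mathrm{poly}(k,d,\log m)$ requests, using $\mathrm{poly}(k,d,m)$ time. Three examples illustrate the classes of interest.

First, suppose a user files documents by topic, and each topic is defined by the presence of some keywords and the absence of others. The clusters are then conjunctions. Balcan and Blum gave an algorithm for this class that uses $d^{O(k)}$ requests. They asked whether an efficient algorithm can be polynomial in both $k$ and $d$.

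Second, suppose measurements come from several sources, each obeying its own linear equation or confined to its own range of values. The clusters are then hyperplanes or axis-parallel boxes. Algorithms are known for both classes [10, 3], but their cost is exponential in the dimension.

Third, suppose a user wants to divide the data in two according to a linear rule. A single misclassified point would be enough for a Perceptron update. A split request, however, only reveals that such a point exists somewhere in a group.

In this paper we show that, under lattice assumptions, none of these classes can be clustered efficiently in general. We consider two versions of the problem. In the *overlapping problem* the proposed groups may intersect, which can only help the algorithm. Here we prove that conjunctions, boxes, hyperplanes and halfspaces require $\Omega(m/\log m)$ requests, on instances where $m$ exceeds any given polynomial in $k$ and $d$. This answers the question of Balcan and Blum in the negative. In the *disjoint two-cluster problem* every proposal is a partition and $k=2$. Here we prove a lower bound of $2^{d^{\Omega(1)}}$ requests for halfspaces. We also show that allowing overlap makes the two-cluster problem easy.

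To our knowledge, these are the first classes shown to be hard to cluster in this model despite being efficiently learnable. The obstacle is purely computational. Awasthi and Zadeh [3] showed that $O(k\log|\mathcal C|)$ requests suffice when time is unlimited (see also [8]), and this is $O(kd^2)$ for all of our classes on the Boolean cube. The closest earlier work is by Lelkes and Reyzin [10]. They proved cryptographic hardness for constant-depth threshold circuits, Boolean formulas and finite automata. We follow their general plan of comparing a pseudorandom instance with a truly random one. Their classes, however, are rich enough to make the cluster labels themselves pseudorandom, which is impossible for a learnable class. Efficient algorithms are also known when the target is stable with respect to a given similarity function [2], an assumption we do not make.

We draw on a second line of work that derives hardness of learning from cryptography. Slabs defined by a lattice secret, turned into halfspaces by a polynomial feature map, appear in [9, 7, 15]. Indicator encodings that turn local constraints into conjunctions appear in [6]. We also use the standard ways of placing a bit in a lattice ciphertext [14, 5] and of encrypting a linear function of the secret [1]. The new difficulty is to simulate a teacher who answers every proposal correctly without knowing the clusters. Our main device is to build the data from many hidden pairs of points, where each pair is known to lie within some cluster.

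Section 2 defines the overlapping problem and states our assumptions, and Section 3 gives lower bounds for it. Sections 4 and 5 treat the disjoint two-cluster problem. Section 6 gives the algorithm. The longer proofs are in the appendices.

## 2 The Overlapping Clustering Problem

Let $S\subseteq\{0,1\}^d$ be a set of $m$ points, presented in sorted order, and let $\mathcal C$ be a class of subsets of $\mathbb R^d$. A *target* is a partition of $S$ into at most $k$ *clusters*, each of the form $c\cap S$ with $c\in\mathcal C$. The concepts need only be disjoint on $S$. A subset of $S$ is *pure* if it is contained in one cluster.

A *proposal* is a list of distinct nonempty subsets of $S$, called *groups*, whose union is $S$. There are two kinds of *valid request*:

- $\mathrm{split}(G)$, where the group $G$ is not pure;
- $\mathrm{merge}(G,G')$, where $G\ne G'$ are groups and $G\cup G'$ is pure.

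The target is the only proposal that admits no valid request. A *teacher* answers every other proposal with some valid request.

A randomized algorithm receives $S$ and $k$. It *uses at most $Q$ requests* if, for every target and every teacher, the target is among its first $Q+1$ proposals with probability at least $2/3$. It is *efficient* if it computes each proposal in time $\mathrm{poly}(m,d,k)$. We place no other limit on the number or shape of the groups. Starting from singletons and obeying each merge request uses at most $m-1$ requests.

We now state the hardness assumptions. Logarithms are to base 2. For odd $q$, we write $[x]_q$ for the representative of $x$ modulo $q$ in $(-q/2,q/2)$. Throughout, $B=B(n)\ge1$ is an integer error bound and $q=q(n)$ is a prime with
$$(nB)^5\le q\le \mathrm{poly}(n).\tag{2.1}$$

**Definition 2.1.** The *LWE problem* [14] is to distinguish uniform samples in $\mathbb Z_q^{n+1}$ from samples $(a,\langle a,s\rangle+e)$. The secret $s\in\mathbb Z_q^n$ is uniform and shared by all samples. Each $a$ is uniform, and each $e$ is drawn from a distribution $\chi$ on the integers in $[-B,B]$.

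The *Ring-LWE problem* [11] is the same problem for samples $(a,as+e)$ over $\mathbb Z_q[X]/(X^n+1)$. Here $n$ is a power of 4, $q\equiv1\pmod{2n}$, and $e$ has integer coefficients in $[-B,B]$.

We call either problem *$T(n)$-hard* if there is a choice of $B$, $q$ and error distribution for which, for all large $n$, no circuit of size $T(n)$ has distinguishing advantage at least $1/2$. It is *polynomially hard* if one choice works for every polynomial $T$.

Polynomial hardness of LWE, with truncated Gaussian errors, is the standard assumption of lattice cryptography. Two of our theorems use $2^{n^\alpha}$-hardness for some $\alpha\in(1/2,1)$. For comparison, [7] assumes this of LWE for every $\alpha<1$. To our knowledge, the best classical attacks on either problem, with polynomial modulus and sufficiently wide Gaussian errors, take time $2^{\Omega(n)}$.

## 3 Lower Bounds for the Overlapping Problem

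Our reductions do not know the target, so they replace the teacher by a *script*. This is a deterministic rule that receives $S$, some side information $\tau$, and a proposal. It either issues a request or is *stuck*.

Let $(S,\tau)$ be random and independent of the coins of an algorithm $\mathcal A$. Run $\mathcal A$ against the script for at most $Q+1$ proposals, and let $E$ be the event that the script gets stuck. If $\mathcal A$ exceeds its time bound or makes an illegal proposal, the run stops and $E$ does not occur.

**Lemma 3.1.**

*(a) Suppose that for every $S$ and every fixed legal proposal, the script has at most $m^2$ possible requests as $\tau$ varies, and is stuck with probability at most $p$ given $S$. Then $\Pr[E]\le m^{2Q+2}p$.*

*(b) Suppose that $\mathcal A$ uses at most $Q$ requests, and that a target is drawn jointly with $(S,\tau)$, independently of the coins of $\mathcal A$. If the run contains an invalid request with probability at most $\varepsilon$, then $\Pr[E]\ge 2/3-\varepsilon$.*

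*Proof.* For (a), fix $S$ and the coins. Each proposal is then determined by the preceding requests. At most $1+m^2+\dots+m^{2Q}\le m^{2Q+2}$ proposals can therefore occur, and we take a union bound over them.

For (b), consider the teacher who follows the script when it issues a valid request, and otherwise issues any valid request that exists. Against this teacher, the target is among the first $Q+1$ proposals with probability at least $2/3$. If the scripted run is never stuck and has only valid requests, the two runs coincide and none of these proposals is the target. This event thus has probability at most $1/3$. ∎

The side information in this section is a hidden pairing of the points, with one hidden bit per pair.

**Definition 3.1.** Let $m$ be divisible by 4. A *twin sample* is a list of pairs of points $(x_j,y_j)$, $1\le j\le m/2$. Both points of pair $j$ carry the *tag* $\mu_j=j\bmod 2$.

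The sample is *realizable* if its points have a target in which each pair is pure and the tag is constant on each cluster. It is *null* if all its points are independent, with each $x_j$ uniform on a set $X$ and each $y_j$ uniform on a set $Y$, where $X\cap Y=\emptyset$ and $|X|,|Y|\ge m^3$.

**Lemma 3.2.** *Suppose an efficient algorithm uses at most $m/(20\log m)$ requests. Then a test running in time $\mathrm{poly}(m,d,k)$ accepts every realizable twin sample with probability at least $2/3$, and accepts a null sample with probability $o(1)$ as $m\to\infty$.*

*Proof.* The test accepts if two points coincide. Otherwise it gives the sorted set $S$ to the algorithm and runs the following script.

1. If two points with different tags share a group, take the first such two points and split the first group containing both.
2. Otherwise, if $\{x_j\}$ and $\{y_j\}$ are both groups for some $j$, merge them for the least such $j$.
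3. Otherwise the script is stuck.

The test accepts if $E$ occurs, with $Q=\lfloor m/(20\log m)\rfloor$. On a realizable sample every request is valid, so Lemma 3.1(b) gives the first claim.

In a null sample, two points coincide with probability at most $1/m$. Condition on distinct points and on $S$. The tags on $S\cap X$ and on $S\cap Y$ are then independent uniformly random balanced vectors. Hence the full tag vector is uniform over $\binom{m/2}{m/4}^2\ge 2^m/m^2$ possibilities.

Fix a proposal on which the script can be stuck. Some member of every pair must then lie in a group of size at least two, so at least $m/2$ points lie in such groups. Join two points when they share a group. The resulting graph has at most $3m/4$ components, and the script is stuck only if the tag is constant on each of them. We may therefore take $p=m^22^{-m/4}$.

Each request is determined by its type and two points, so there are at most $m^2$ possible requests. Lemma 3.1(a) gives $\Pr[E]\le m^42^{m/10-m/4}=o(1)$. ∎

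It remains to turn lattice samples into realizable twin samples, in a way that turns uniform samples into null ones. Each twin must determine the common cluster on its own, through a concept in $\mathcal C$. We first do this for conjunctions.

**Theorem 3.1.** *Assume Ring-LWE is $2^{n^\alpha}$-hard, and let $1/2<\beta<\alpha<1$. There are $d,k\le 2^{O(\sqrt n\log n)}$ such that, with $m=2^{\lceil n^\beta\rceil}$, every efficient algorithm for conjunctions needs more than $m/(20\log m)$ requests for all large $n$ that are powers of 4.*

*Proof.* See Appendix A. ∎

In the construction, a cluster corresponds to a short error polynomial. Each twin records half of the evaluations of a ciphertext at roots of unity modulo $q$, and either half determines the error.

**Corollary 3.1.** *Under the same assumption, no efficient algorithm clusters conjunctions, or axis-parallel boxes, with $\mathrm{poly}(k,d,\log m)$ requests.*

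*Proof.* We have $\log(kd\log m)=o(\log m)$, and every conjunction is the restriction of a box to $\{0,1\}^d$. ∎

For linear classes, polynomial hardness of plain LWE is enough.

**Theorem 3.2.** *Assume LWE is polynomially hard, and let $\mathcal C$ be the class of affine hyperplanes or the class of halfspaces. There are $d,k\le\mathrm{poly}(n)$ such that, for every fixed integer $\nu\ge1$ and $m=4n^\nu$, every efficient algorithm for $\mathcal C$ needs more than $m/(20\log m)$ requests for all large $n$. If LWE is $2^{n^\alpha}$-hard, the same holds with $m=2^{\lceil n^\beta\rceil}$ for any $0<\beta<\alpha<1$.*

*Proof.* See Appendix B. ∎

Since $d$ and $k$ do not depend on $\nu$, this also excludes $\mathrm{poly}(k,d,\log m)$ requests.

*Remark 1.* Telling the algorithm the exact number of nonempty clusters does not help. The test can run it once for each value up to $k$. This multiplies the exponentially small bound on $\Pr[E]$ in Lemma 3.2 by $k$.

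*Remark 2.* As functions of $m$, both lower bounds are within a factor $O(\log m)$ of optimal. In terms of $kd$, Theorem 3.1 gives $2^{(\log kd)^\gamma}$ requests for every $\gamma<2\alpha$. It does not determine whether the $d^{O(k)}$ bound of [4] is the best possible.

## 4 The Disjoint Two-Cluster Problem

The instances above have many clusters. We now take $k=2$ and let $\mathcal C$ be the class of halfspaces, so that the target is the division of $S$ by a hyperplane. In the *disjoint* version of this problem, a proposal is legal only if its groups are pairwise disjoint. The number of groups is still unrestricted.

Twin samples cannot be used here. A nonconstant tag that is constant on each of two clusters is a halfspace labeling, and linear programming distinguishes such tags from random ones.

We use one-sided tags instead. One cluster is a thin slab, which becomes a halfspace after a quadratic feature map. Tag 1 certifies that a point is outside the slab, and this justifies merges. Tag 0 certifies nothing about a single point. However, any $t$ points with tag 0 are very likely to include one inside the slab, and this justifies splits.

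## 5 Lower Bounds for the Disjoint Two-Cluster Problem

The argument uses $2^{\Theta(t)}$ points, so we need $t=o(n^\alpha)$. The claim about $t$ points must also hold for sets chosen by the algorithm. We arrange this by giving each point a public address $\xi_j$, and shifting the point by a random amount $\eta_j$ that the script never sees.

**Lemma 5.1.** *There is an absolute constant $C\ge 1$ such that the following holds for all large $n$. Let $2\le\lambda\le n$ be an integer, let $m\le2^{n-1}$, and set*
$$r=2n\lambda,\qquad t=2\lceil C\lambda\sqrt r\rceil,\qquad J=2t^2r.$$
*There are distinct $\xi_1,\dots,\xi_m\in\{1,\dots,J\}^r$ with the following property. Let $g_{i,v}$ be independent fair bits, and define the integers*
$$\eta_j=\sum_{i=1}^r\big(g_{i,\xi_{ji}}-\tfrac12\big).$$
*Then for every set $T$ of $t$ indices and all integers $w_j$ with $|w_j|\le3\sqrt r$,*
$$\Pr[\eta_j\ne w_j\text{ for all }j\in T]\le 3te^{-2\lambda}.$$

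*Proof.* See Appendix C. ∎

**Theorem 5.1.** *Assume LWE is $2^{n^\alpha}$-hard for some $\alpha\in(1/2,1)$, and let $0<\gamma<(2\alpha-1)/3$. There are $d\le\mathrm{poly}(n)$ and $m\le 2^n$ such that every efficient algorithm for the disjoint two-cluster problem needs more than $2^{n^\gamma}$ requests for all large $n$. This holds even if the separating halfspace has integer weights of size $\mathrm{poly}(n)$.*

*Proof.* Let $\lambda=\lceil n^\gamma\rceil$ and $Q=2^\lambda$, and suppose an efficient algorithm uses at most $Q$ requests. Take $r,t,J$ as in Lemma 5.1 and put $m=2^{2t}$. Since $t=O(n^{1/2+3\gamma/2})=o(n^\alpha)$, the lemma applies. Fix the addresses it provides.

*The distinguisher.* Given samples $(a_j,b_j)$ for $1\le j\le m$, draw independent fair tags $\mu_j$ and set
$$c_j=[\,b_j+\mu_j(q-1)/2\,]_q .$$
Point $j$ consists of the one-hot encodings of $a_{j1},\dots,a_{jn}$, of $c_j$, and of $\xi_{j1},\dots,\xi_{jr}$, followed by all pairwise products of these bits. The points are distinct, and $d\le\mathrm{poly}(n)$.

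Call a group *mixed* if it has at least $t$ points with tag 0 and at least one with tag 1. Call it *certified* if all its tags are 1. The script splits the first mixed group if there is one. Otherwise it merges the first two certified groups, and it is stuck if there are fewer than two. It has at most $m+\binom m2\le m^2$ possible requests.

The distinguisher accepts if $E$ occurs. Its size is $2^{O(t)}$, which is less than $2^{n^\alpha}$ for large $n$.

*Uniform samples.* In this case the tags are independent fair bits given $S$. Fix a partition and put $\kappa=2^{-t-2}/(t+1)$.

A group of size $\ell\le t$ is certified with probability at least $2^{-t-1}$. A larger group contains $\lfloor\ell/(t+1)\rfloor$ disjoint blocks of size $t+1$. Each block independently makes the group mixed with probability at least $2^{-t-1}$. So a group of size $\ell$ is neither mixed nor certified with probability at most
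$$(1-2^{-t-1})^{\max\{1,\lfloor\ell/(t+1)\rfloor\}}\le e^{-\kappa\ell}.$$
It is certified with probability $2^{-\ell}\le e^{-\kappa\ell}$.

When the script is stuck, at most one group is certified and all the others are neither mixed nor certified. The groups are disjoint, so their tags are independent. Summing over the choice of the certified group, if there is one, gives $p\le(m+1)e^{-\kappa m}$. Now $\kappa m=2^{t-2}/(t+1)$, whereas $(2Q+2)\log m=O(t2^\lambda)$ and $\lambda=o(t)$. Lemma 3.1(a) gives $\Pr[E]=o(1)$.

*LWE samples.* Now $b_j=\langle a_j,s\rangle+e_j$. We define the target with extra randomness that the distinguisher does not use. Draw the bits $g_{i,v}$ of Lemma 5.1. Independently draw a uniform $s'\in\mathbb Z_q^n$, and let $s''=s-s'$. Over the integers, set
$$A_j=\sum_{i=1}^n[s'_ia_{ji}]_q+\sum_{i=1}^n[s''_ia_{ji}]_q,\qquad \Lambda_j=c_j-A_j+q\eta_j .$$
Then $\Lambda_j$ is a fixed affine function of the one-hot bits of point $j$, with integer coefficients of size $\mathrm{poly}(n)$. The *slab* $\{\Lambda^2\le B^2\}$ and its complement are therefore halfspaces on the full feature vectors. They form the target.

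Modulo $q$ we have $\Lambda_j\equiv e_j+\mu_j(q-1)/2$. If $\mu_j=1$, then $|\Lambda_j|\ge(q-1)/2-B>B$, so the point is outside the slab. Every merge is therefore valid. If $\mu_j=0$, then
$$\Lambda_j=e_j+q(\eta_j-w_j),\qquad w_j:=(A_j-c_j+e_j)/q\in\mathbb Z,$$
and the point is inside the slab when $\eta_j=w_j$.

Condition on $s$, the samples, the tags and the coins of the algorithm. This fixes the whole scripted run and leaves $s'$ and $g$ independent and uniform. For a split request in the run, fix a set $T$ of $t$ points with tag 0 in the named group.

Each of $s'$ and $s''$ is uniform on its own. So each of the two sums in $A_j$ has independent centered terms, lying in an interval of length $q$. By Hoeffding's inequality, each sum exceeds $q\sqrt r$ in absolute value with probability at most $2e^{-2r/n}=2e^{-4\lambda}$. Thus, except with probability $4te^{-4\lambda}$, every $j\in T$ has $|w_j|\le2\sqrt r+1\le3\sqrt r$.

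The $w_j$ do not depend on $g$. By Lemma 5.1, $T$ therefore misses the slab with probability at most $7te^{-2\lambda}$. If $T$ meets the slab, the split is valid, because the group also contains a point with tag 1.

The run thus contains an invalid request with probability at most $7t(2^\lambda+1)e^{-2\lambda}=o(1)$. Lemma 3.1(b) gives $\Pr[E]\ge2/3-o(1)$. The advantage exceeds $1/2$ for large $n$, a contradiction. ∎

## 6 Algorithms and Applications for Two Clusters

The last proof used disjointness to make the tags of different groups independent. Overlap lets an algorithm place the same test set in many groups, so that the teacher cannot avoid commenting on it. We show that this is enough for two clusters.

Suppose $\mathcal C$ has a deterministic polynomial-time online learner with mistake bound $M\le\mathrm{poly}(d)$. The learner keeps a hypothesis and updates it when given a labeled point on which the hypothesis disagrees with the label. If all labels come from one concept in $\mathcal C$, at most $M$ updates occur. On other inputs we enforce the time bound and use the prediction 0 if it is exceeded.

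The following routine finds a misplaced point.

**Algorithm 6.1.**

**Input:** A partition $S_1,\dots,S_j$ of $S$, and points $x_i\in S_i$ lying in distinct clusters $C_i$.

**Output:** An index $i$ and a point $y\in S_i\setminus C_i$, unless the target is proposed first.

*Step 1: search.* Each part $S_i$ runs a sequence of tests of the form "is $Z\subseteq C_i$?", starting with $Z=S_i$. If the first answer is yes, the part is *finished*. Otherwise it finds a point of $S_i\setminus C_i$ by binary search, using at most $\lceil\log m\rceil$ further tests, and the routine returns that point. Each test starts a fresh copy $h_i$ of the learner and is carried out by repeating Steps 2 and 3.

*Step 2: propose.* A finished part contributes the single group $S_i$. A part that is testing $Z$ contributes, for each $y\in S_i$,

- the *long* group $Z\cup\{x_i,y\}$ if $h_i(y)=1$;
- the *short* group $\{x_i,y\}$ if $h_i(y)=0$.

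A set that arises more than once is listed once, and one way in which it arose is recorded.

*Step 3: update.* Take a group named in the request. A merge shows that it is pure, and a split shows that it is not. Its part acts as follows.

| Group | Pure | Not pure |
|---|---|---|
| long | answer yes | update $h_i$ with $(y,0)$ |
| short | update $h_i$ with $(y,1)$ | return $(i,y)$ |

If this is update number $M+1$ of the current test, answer no.

**Theorem 6.1.** *If $\mathcal C$ has an efficient online learner with mistake bound $M$, then an efficient deterministic algorithm solves the overlapping problem for $k=2$ with at most $(2M+3)(M+1)(1+\lceil\log m\rceil)$ requests.*

*Proof.* We first analyze the routine. Every group of part $i$ contains $x_i$, so groups of different parts cannot be merged. A finished part has one group, which is pure. Every request therefore concerns an unfinished part, as Step 3 requires. If all parts are finished, the proposal is the target.

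The answer yes and the return in Step 3 are clearly correct. If $Z\subseteq C_i$, then a long group is impure only when $y\notin C_i$. In that case every update has the correct label for $C_i$, so at most $M$ updates occur. Hence the answer no is also correct. Each test takes at most $M+1$ requests, so the routine takes at most $j(M+1)(1+\lceil\log m\rceil)$.

Now call the routine with $j=1$ and any point $x_1$. It either proposes the target or returns a point $x_2$ of the other cluster. Start one more copy $h$ of the learner, for the cluster $C_1$, and repeatedly call the routine with
$$S_1=\big(\{y\in S:h(y)=1\}\cup\{x_1\}\big)\setminus\{x_2\},\qquad S_2=S\setminus S_1 .$$
A returned point is neither $x_1$ nor $x_2$. Since there are only two clusters, it is a mistake of $h$, and we update $h$. After at most $M$ such calls, the next call proposes the target. Adding the costs gives the bound. ∎

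### 6.1 Application to Halfspaces

Halfspaces over $\{0,1\}^d$ have a polynomial-time learner with $\mathrm{poly}(d)$ mistakes [12]. Since $\log m\le d$, Theorem 6.1 finds two linearly separated clusters efficiently with $\mathrm{poly}(d)$ requests. By Theorem 5.1, under its assumption, an efficient algorithm whose groups are disjoint needs $2^{d^{\Omega(1)}}$ requests for the same task. By Theorem 3.2, overlap is no longer enough when $k$ grows. The overlapping problem for halfspaces with a fixed $k\ge3$ remains open.

## A Proof of Theorem 3.1

The theorem claims that, if Ring-LWE is $2^{n^\alpha}$-hard, conjunctions need more than $m/(20\log m)$ requests with $m=2^{\lceil n^\beta\rceil}$ and $d,k\le2^{O(\sqrt n\log n)}$.

*Proof.* Let $r=\sqrt n$, which is a power of 2. Inside $\mathbb Z[X]/(X^n+1)$, the element $Y=X^r$ generates the subring $R=\mathbb Z[Y]/(Y^r+1)$. Every element of the larger ring can be written uniquely as $a=\sum_{l=0}^{r-1}X^la_l$ with $a_l\in R$. The map $\pi(a)=a_0$ is $R$-linear and keeps a subset of the integer coefficients of $a$. This is the usual passage from a ring to a module over a subring; see [13].

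Since $q\equiv1\pmod{2r}$, the polynomial $Y^r+1$ has $r$ distinct roots $\omega_1,\dots,\omega_r$ in $\mathbb F_q$. Evaluation at these roots is an isomorphism $R/qR\to\mathbb F_q^r$.

Let $\Theta$ be the set of elements of $R$ with coefficients in $[-3B,3B]$, and put $k=|\Theta|=(6B+1)^r$.

*Half of the evaluations determine an element of $\Theta$.* Suppose that distinct $f,f'\in\Theta$ agree at $r/2$ of the roots. Consider the integer matrix of multiplication by $f-f'$ on $R$. Its determinant is nonzero, because $Y^r+1$ is irreducible over $\mathbb Q$. Modulo $q$ the matrix has corank at least $r/2$, so the determinant is divisible by $q^{r/2}$.

Each column is a signed cyclic shift of the coefficient vector of $f-f'$, and so has norm at most $6B\sqrt r$. Hadamard's inequality gives $q^{r/2}\le(6B\sqrt r)^r$, that is, $q\le36B^2r$. This contradicts (2.1) for large $n$.

*The twins.* From a sample $(a,b)$ and the required tag $\mu$, compute
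$$c=2\pi(b)+\mu\in R/qR,\qquad v_i=\big(a_0(\omega_i),\dots,a_{r-1}(\omega_i),c(\omega_i)\big)\in\mathbb F_q^{r+1}.$$
There is a Boolean variable $z_{i,v}$ for each $1\le i\le r$ and each $v\in\mathbb F_q^{r+1}$, so $d=rq^{r+1}$. The twin $x$ has $z_{i,v_i}=1$ for $i\le r/2$ and is zero elsewhere. The twin $y$ has $z_{i,v_i}=1$ for $i>r/2$ and is zero elsewhere. We use one sample for each of the $m/2$ pairs.

*Uniform samples give a null sample.* For either tag, $(a_0,\dots,a_{r-1},c)$ is uniform, so $v_1,\dots,v_r$ are independent and uniform. The twins are therefore independent and uniform on two disjoint sets. Each set has size $q^{r(r+1)/2}\ge2^{n/2}\ge m^3$.

*Ring-LWE samples give a realizable sample.* Let $b=as+e$ and put $\sigma_l=\pi(X^ls)$. By $R$-linearity,
$$c-2\sum_{l=0}^{r-1}a_l\sigma_l\equiv f\pmod q,\qquad f:=2\pi(e)+\mu\in\Theta .$$
Call $f$ the label of the pair. Define linear functionals on $\mathbb F_q^{r+1}$ by
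$$L_i(u_0,\dots,u_r)=u_r-2\sum_{l=0}^{r-1}\sigma_l(\omega_i)u_l .$$
They depend only on $s$, and $L_i(v_i)=f(\omega_i)$ for every $i$. For each $f'\in\Theta$, define the conjunction
$$T_{f'}=\bigwedge_{(i,v):\,L_i(v)\ne f'(\omega_i)}\neg z_{i,v}.$$

The twin $x$ satisfies $T_{f'}$ exactly when $f'(\omega_i)=f(\omega_i)$ for all $i\le r/2$. By the claim above, this happens exactly when $f'=f$. The same holds for $y$, using the other half of the roots.

Every point thus satisfies exactly one of the $k$ conjunctions, and twins satisfy the same one. The tag is the parity of the constant coefficient of $f$, so it is constant on each cluster.

*Conclusion.* Both $d$ and $k$ are $2^{O(\sqrt n\log n)}$. Suppose an efficient algorithm used at most $m/(20\log m)$ requests. The construction, followed by the test of Lemma 3.2, would then have advantage $2/3-o(1)$. Its size would be $\mathrm{poly}(m,d,k)=2^{O(n^\beta)}$, which is less than $2^{n^\alpha}$ for large $n$. This contradicts the assumption. ∎

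## B Proof of Theorem 3.2

The theorem claims that, under LWE, hyperplanes and halfspaces need more than $m/(20\log m)$ requests with $d,k\le\mathrm{poly}(n)$.

*Proof.* We use the normal form of Applebaum, Cash, Peikert and Sahai [1]. For prime $q$, they give a polynomial-time transformation, failing with negligible probability, that maps uniform samples to uniform samples and LWE samples to LWE samples with secret drawn from $\chi^n$. We may therefore assume $s\in[-B,B]^n$.

Put $\bar s=(-s,1)$. An LWE sample is then a vector $v\in\mathbb Z_q^{n+1}$ with $\langle v,\bar s\rangle\equiv e\pmod q$. Set
$$W=(n+1)B,\quad H=2W,\quad K=\lfloor q/H\rfloor,\quad \Gamma=2B+1,\quad K_0=K-\Gamma^3H .$$
Note that $\|\bar s\|_1\le W$.

*The twins.* Take two fresh samples $v,v'$ and the required tag $\mu$. Let $\mathbf i=(0,\dots,0,1)$ and compute
$$u=v+\Gamma v'+\Gamma^2\mu\,\mathbf i,\qquad u'=v-\Gamma v'+\Gamma^2\mu\,\mathbf i,$$
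reducing each coordinate modulo $q$ into $[0,q)$. Then define, coordinatewise and over the integers,
$$h=\lfloor u/K\rfloor,\quad h'=\lfloor u'/K\rfloor,\quad l=u-Kh-\Gamma^3h',\quad l'=u'-Kh'-\Gamma^3h .$$
Thus the low digits of each sample are shifted by the high digits of the other. This is a form of the key-dependent encryption in [1].

Keep the result if $(h,l)$ and $(h',l')$ both lie in the integer box
$$D=[0,H)^{n+1}\times[0,K_0)^{n+1}.$$
In that case the twins are $x=(0,h,l)$ and $y=(1,h',l')$, with all integers written in binary. Otherwise try again with two new samples. If $4m$ attempts do not produce $m/2$ pairs, the distinguisher accepts.

*Uniform samples give a null sample.* Since $2\Gamma$ is invertible modulo $q$, the pair $(u,u')$ is uniform for either tag. Each element of $D\times D$ arises from exactly one such pair, namely
$$u=Kh+l+\Gamma^3h',\qquad u'=Kh'+l'+\Gamma^3h .$$
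Indeed, the coordinates of $l+\Gamma^3h'$ and $l'+\Gamma^3h$ lie in $[0,K)$, and $KH\le q$.

Kept twins are therefore independent and uniform on two disjoint sets of size $|D|\ge2^n\ge m^3$. By (2.1), an attempt is kept with probability
$$(HK_0/q)^{2n+2}\ge1-(2n+2)\frac{H+\Gamma^3H^2}{q}=1-O(n^3B^5/q)\ge\tfrac12 .$$
So the attempts run out with probability $o(1)$.

*LWE samples give a realizable sample.* Let $e,e'$ be the errors of $v,v'$. Put $U=\langle h,\bar s\rangle$ and $U'=\langle h',\bar s\rangle$, computed over the integers. The label of a kept pair is
$$\theta=(U,U',e,e',\mu).$$
It lies in the set $\Theta$ of integer tuples with $|U|,|U'|\le HW$, $|e|,|e'|\le B$ and $\mu\in\{0,1\}$. We take $k=|\Theta|\le\mathrm{poly}(n)$.

The low digits do not wrap around, since $|\langle l,\bar s\rangle|<KW\le q/2$. Hence
$$\langle l,\bar s\rangle=[\,e+\Gamma e'+\Gamma^2\mu-\Gamma^3U'-KU\,]_q ,$$
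and likewise for $l'$. Consider the integer linear form $\phi(h,l)=q\langle h,\bar s\rangle+\langle l,\bar s\rangle$. Its values on the two twins depend only on the label:
$$\phi(h,l)=F_0(\theta):=qU+[\,e+\Gamma e'+\Gamma^2\mu-\Gamma^3U'-KU\,]_q,$$
$$\phi(h',l')=F_1(\theta):=qU'+[\,e-\Gamma e'+\Gamma^2\mu-\Gamma^3U-KU'\,]_q .$$

We claim that $F_0$ is injective on $\Theta$. First, $U$ is the integer nearest to $F_0(\theta)/q$. Next,
$$[F_0(\theta)+KU]_q=e+\Gamma e'+\Gamma^2\mu-\Gamma^3U',$$
because the right side has absolute value at most $\Gamma^3(HW+1)=O(n^2B^5)<q/2$. Reading this integer in base $\Gamma$, with digits in $[-B,B]$, recovers $e$, $e'$, $\mu$ and then $U'$. The same argument shows that $F_1$ is injective.

The form $\phi$ is linear in the bits of a point $z$. Let $z_0$ be the first bit, and define the affine function
$$P_\theta(z)=\phi(z)-(1-z_0)F_0(\theta)-z_0F_1(\theta).$$
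It is nonconstant because $\bar s\neq0$. By injectivity, it vanishes on exactly those sample points whose label is $\theta$. The hyperplanes $\{P_\theta=0\}$ therefore define a target. Twins share a cluster, and the label determines the tag.

For halfspaces, append all pairwise products of bits to each point. Since $P_\theta$ is integer valued, the same cluster is given by $P_\theta(z)^2\le1/2$, which is a linear inequality in the new coordinates. This map is injective, so null samples remain null. In both cases $d=O(n^2\log^2n)$.

*Conclusion.* By Lemma 3.2, an efficient algorithm using at most $m/(20\log m)$ requests would give an LWE distinguisher of size $\mathrm{poly}(m,n)$ and advantage $2/3-o(1)$. For either choice of $m$, this contradicts the corresponding assumption. ∎

## C Proof of Lemma 5.1

The lemma claims that there are addresses for which any $t$ of the shifts $\eta_j$ all miss prescribed values of size at most $3\sqrt r$ with probability at most $3te^{-2\lambda}$.

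*Proof.* Choose the addresses independently and uniformly. Fix a set $T$ of $t$ indices, taken in increasing order. Call position $i$ of an index $j\in T$ *old* if $\xi_{ji}=\xi_{j'i}$ for some earlier $j'\in T$.

Each position is old with probability at most $t/J$, conditionally on all positions revealed before it. So $T$ has at least $tn$ old positions in total with probability at most
$$\binom{tr}{tn}(t/J)^{tn}\le(t^2r/J)^{tn}=2^{-tn}.$$
There are at most $m^t\le2^{t(n-1)}$ sets $T$. Two addresses coincide with probability at most $m^2J^{-r}\le2^{-2n}$. We can therefore fix distinct addresses for which every $T$ has fewer than $tn$ old positions.

Now fix $T$ and the integers $w_j$. At least $t/2$ of its indices have at most $2n$ old positions. Call these indices *good*. For a good $j$, write $\eta_j=O_j+N_j$, where $O_j$ is the contribution of the old positions. Hoeffding's inequality gives
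$$\Pr[|O_j|>\sqrt r]\le2e^{-r/n}=2e^{-2\lambda}.$$

Reveal the bits used by the indices of $T$ in order. The bits revealed before $j$ determine $O_j$. Independently of them, $N_j$ is a centered fair binomial with $r'$ trials, where $r/2\le r-2n\le r'\le r$.

Since $r$ is even, $w_j-O_j\in\mathbb Z-r'/2$. If $|O_j|\le\sqrt r$, then also $|w_j-O_j|\le4\sqrt r\le6\sqrt{r'}$. By the local de Moivre–Laplace theorem, $N_j$ takes this value with conditional probability at least $c_0/\sqrt r$, for an absolute constant $0<c_0\le1$ and all large $r$.

Take $C=2/c_0$. The probability that every good $j$ has both $|O_j|\le\sqrt r$ and $\eta_j\ne w_j$ is then at most
$$(1-c_0/\sqrt r)^{t/2}\le e^{-2\lambda}.$$
Adding the probability that some good $j$ has $|O_j|>\sqrt r$ gives $(2t+1)e^{-2\lambda}\le3te^{-2\lambda}$. ∎
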